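# On the number of statistics needed to estimate the second order parameter of a heavy-tailed distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deme, Gardes and Girard estimate the second order parameter $\rho<0$ by applying a location and scale invariant function to $d$ tail statistics. The rate they obtain with $d=8$ is already available with $d=3$. We determine what a larger $d$ can achieve when the local tail index is a smooth function of $t^\rho$ with non-zero derivative at the origin, as it is for the Burr, Fréchet and Student distributions. The smallest root of an explicit polynomial built on $d\ge3$ kernel statistics is asymptotically Gaussian with rate $n^{(d-2)|\rho|/(1+2(d-1)|\rho|)}$. Conversely, no function of $d$ statistics with fixed, regular kernels and a common intermediate threshold is faster in the local minimax sense, except possibly at isolated values of $\rho$. When the local tail index is analytic in $t^\rho$, taking $d$ of order $\log n$ gives the rate $n^{1/2}/(\log n)^{2+1/|\rho|}$. For a known ellipse of analyticity, the mean-squared error then attains the local asymptotic minimax bound over all estimators, constant included.

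**Keywords:** Extreme-value theory; Second order parameter; Kernel statistics; Bias reduction; Minimax risk.

**AMS Subject Classifications:** 62G32 - 62G20 - 62G30

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F$, and let $U(t)=F^{\leftarrow}(1-1/t)$. Inference on a heavy tail with extreme-value index $\gamma>0$ usually rests on the second order condition
$$
\lim_{t\to\infty}\frac{\log U(tx)-\log U(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0, \tag{1}
$$
where $A(t)\to0$ and $\rho<0$, see [16]. The parameter $\rho$ enters both the choice of the threshold and the bias correction of estimators of $\gamma$. Its own estimation is studied in [6, 11, 13, 15], among others.

Deme, Gardes and Girard [7] brought these estimators under one principle. One forms a vector $T_n$ of $d$ tail statistics and applies a function $\psi$ which is unchanged when the vector is rescaled or a constant is added to all its coordinates. Their first example of $T_n$ consists of powers of the kernel statistics
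$$
R_k[H]=\frac1k\sum_{j=1}^kH(u_j)Y_j,\qquad u_j=\frac{j}{k+1},\qquad Y_j=j(\log X_{n-j+1,n}-\log X_{n-j,n}).
$$
The dimension $d$ is arbitrary in their theory and equals 8 in their applications. It has no effect on their rate $k^{1/2}|A(n/k)|$. They require $k^{1/2}A^2(n/k)$ to stay bounded, so when $A$ is a power this rate is at most $n^{|\rho|/(1+4|\rho|)}$, which three statistics already give.

This paper asks for the best rate that $d$ statistics allow. We consider tails that expand in powers of $t^\rho$. This refines the setting of Section 5 of [7], where the third order parameter equals $\rho$. The answer is that each additional statistic removes one term of the expansion and, apart from isolated values of $\rho$, no choice of kernels or of $\psi$ removes more. For analytic tails, letting $d$ grow brings the rate to within a power of $\log n$ of $n^{1/2}$, and we identify the exact minimax constant.

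The closest earlier estimators are those of de Wet, Goegebeur and Munch [20] and Caeiro and Gomes [5], which remove the leading term of the bias. Recent practice is described in [18]. Zhou [21] projects out a fixed number of terms of the same kind of expansion to build confidence sets for $\gamma$, with $\rho$ as a nuisance parameter, and measures the cost by the Müntz distance formula [4]. We use that formula too. Lower bounds for $\gamma$ are given in [8, 17]. The regression view of the $Y_j$ comes from [3, 10]. Removing polynomial bias terms is familiar in long memory estimation [1], and nearly parametric rates under analyticity are classical in density estimation [14]. We know of no earlier lower bound in terms of the number of statistics, and of no nearly parametric rate for $\rho$ in a nonparametric model.

The results are stated in Section 2. Examples are given in Section 3 and the rates are compared in Section 4. Proofs are postponed to Section 5.

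## 2 Main results

Write $a=-\rho$ and fix $p\in(0,1)$. The upper fraction $p$ of the distribution is modelled as follows.

**(A1)** $U$ is positive and continuous on $[1/p,\infty)$, and
$$
\frac{tU'(t)}{U(t)}=g((pt)^\rho),\qquad t>1/p,
$$
where $g\in C^2([0,1])$ is positive and $c:=g'(0)\ne0$.

Then $\gamma=g(0)$, and (1) holds with $A(t)=c(pt)^\rho$. Both $\rho$ and $g$ are unknown. Given $F$, we denote by $F_{\tilde\rho,\tilde g}$ the distribution which has the same quantile function on $(1,1/p]$ and satisfies **(A1)** with $(\tilde\rho,\tilde g)$. A sequence $k=k_n$ is intermediate if $k\to\infty$ and $k/n\to0$. The $Y_j$ are set to 0 if $X_{n-k,n}\le0$.

### 2.1 A fixed number of statistics

Let $d\ge3$ and $m=d-2$, and choose distinct $\tau_1,\dots,\tau_d\ge1$. Let $R_k(\tau)$ be the statistic with kernel $\tau u^{\tau-1}$. Consider the polynomial
$$
P_n(r)=\sum_{i=1}^dR_k(\tau_i)\,\frac{\prod_{j=1}^m(\tau_i-jr)}{\prod_{l\ne i}(\tau_i-\tau_l)}. \tag{2}
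$$
The estimator $\hat\rho_{n,d}$ is its smallest real root, or 0 if there is no such root.

The construction rests on an identity proved in Section 5. If each $R_k(\tau_i)$ is replaced by $\tau_i/(\tau_i+z)$, then (2) becomes
$$
\widehat W_r(z):=\frac{\prod_{j=0}^m(z+jr)}{\prod_{i=1}^d(z+\tau_i)}. \tag{3}
$$
The case $z=0$ shows that the estimator is location invariant in the sense of [7], and it is clearly scale invariant. For $z=a$ the roots in $r$ are $\rho,\rho/2,\dots,\rho/m$. Finally, $\widehat W_\rho$ vanishes at $2a,\dots,ma$, which cancels the corresponding terms of the expansion.

Put
$$
V_n=n^{(d-2)a/(1+2(d-1)a)}.
$$
Let $\mathcal N_n(\varepsilon)$ be the set of the $F_{\tilde\rho,\tilde g}$ such that $|\tilde\rho-\rho|\le\varepsilon/\log n$ and $\tilde g-g$ is a polynomial of degree at most $d-1$ with coefficients in $[-\varepsilon,\varepsilon]$. Throughout, $\varepsilon>0$ is small enough for $\tilde g$ and $|\tilde g'(0)|$ to be bounded away from 0.

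**Theorem 1.** *Suppose* **(A1)** *holds with $g\in C^{d-1}([0,1])$.*

*(i) If $k$ is intermediate, $k^{1/2}|A(n/k)|\to\infty$ and $k^{1/2}A^{d-1}(n/k)\to\lambda\in\mathbb R$, then*
$$
k^{1/2}A(n/k)(\hat\rho_{n,d}-\rho)\xrightarrow{d}\mathcal N(\lambda\,\mathcal{AB},\ \gamma^2\mathcal{AV}),
$$
*where*
$$
\mathcal{AB}=\frac{(-1)^d\,a\,g^{(d-1)}(0)}{(d-3)!\,c^{d-1}}\prod_{i=1}^d\frac{\tau_i+a}{\tau_i+(d-1)a},
$$
$$
\mathcal{AV}=\frac{\prod_{i=1}^d(\tau_i+a)^2}{2\pi\,\{a^m(m-1)!\}^2}\int_{\mathbb R}\frac{\prod_{j=0}^m\{y^2+(ja+1/2)^2\}}{\prod_{i=1}^d\{y^2+(\tau_i-1/2)^2\}}\,dy .
$$

*(ii) If $k\asymp n^{2(d-1)a/(1+2(d-1)a)}$, then $V_n(\hat\rho_{n,d}-\tilde\rho)$ is bounded in probability, uniformly over $F_{\tilde\rho,\tilde g}\in\mathcal N_n(\varepsilon)$.*

One might hope to do better with other kernels, with powers of the statistics, or with a discontinuous $\psi$. The next result rules this out for kernels satisfying:

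**(A2)** $H_1,\dots,H_d$ are linearly independent in $L_2([0,1])$ and integrate to one. For each $i$, the step function $u\mapsto H_i(\lceil ku\rceil/(k+1))$ converges to $H_i$ in $L_2$ as $k\to\infty$.

The last requirement holds for Riemann integrable kernels, and for continuous kernels bounded by $Cu^{-\theta}$ with $\theta<1/2$. Let $T_n=(R_k[H_1],\dots,R_k[H_d])$ and
$$
M(a)=\Big(\int_0^1H_i(u)u^{ja}du\Big)_{1\le i\le d,\ 0\le j\le d-1}.
$$

**Theorem 2.** *Suppose* **(A2)** *holds with $d\ge3$.*

*(i) The set $\mathcal Z=\{\rho<0:\det M(-\rho)=0\}$ has finitely many points in each bounded interval. It is empty for the kernels $\tau_iu^{\tau_i-1}$.*

*(ii) Suppose* **(A1)** *holds with $\rho\notin\mathcal Z$. For every small $\varepsilon>0$ there is $\kappa>0$ such that, for every intermediate sequence $k$ and all Borel functions $\psi_n:\mathbb R^d\to\mathbb R$,*
$$
\liminf_{n\to\infty}\ \sup_{F_{\tilde\rho,\tilde g}\in\mathcal N_n(\varepsilon)}\mathbb P_{\tilde\rho,\tilde g}\big(V_n|\psi_n(T_n)-\tilde\rho|\ge\kappa\big)\ge\frac13 .
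$$

The bound holds even for analytic $g$, and the alternatives form a family with only $d+1$ parameters. The loss comes from reducing the sample to $d$ kernel statistics, as the next subsection confirms.

### 2.2 A growing number of statistics

For $L>1$, let $\mathcal E_L\subset\mathbb C$ be the open ellipse with foci 0 and 1 whose semi-axes sum to $L/2$.

**(A3)** $g$ extends to a bounded holomorphic function on $\mathcal E_L$.

For $K>1$, let $\mathcal C(K)$ be the set of distributions satisfying **(A1)** and **(A3)** with $1/K\le a\le K$, $|c|\ge1/K$, $g\ge1/K$ on $[0,1]$ and $|g|\le K$ on $\mathcal E_L$.

The sum (2) is the divided difference of $\tau\mapsto R_k(\tau)\prod_{j=1}^m(\tau-jr)$ at $\tau_1,\dots,\tau_d$, so it remains defined when a node is repeated. We choose the nodes from the data in two steps.

1. Let $\check\rho_n$ be the estimator $\hat\rho_{n,3}$ with nodes $(1,2,3)$, computed at the level $k_0=\lfloor n\exp(-(\log n)^{2/3})\rfloor$.
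2. Put $s=-\check\rho_n$ and form $P_n$ at the level $k$ with the $d=m+2$ nodes
$$
1,\quad 1+s,\quad 1+s,\quad 1+2s,\quad\dots,\quad 1+ms. \tag{4}
$$

Let $\hat\rho_n$ be the real root of $P_n$ nearest to $\check\rho_n$. If $s\le0$, or if this rule does not define a point of $[-n,0]$, put $\hat\rho_n=0$.

**Theorem 3.** *Let $k$ and $m$ satisfy*
$$
n/\log n\le k\le np-n^{2/3},\qquad m\le(\log n)^2,\qquad k^{1/2}L^{-m}\to0,
$$
*and put*
$$
s_n=\frac{\gamma\,a\sqrt{1+2a}}{\Gamma(1+1/a)}\ \frac{m^{2+1/a}}{k^{1/2}|A(n/k)|}.
$$
*Then, uniformly over $\mathcal C(K)$,*
$$
(\hat\rho_n-\rho)/s_n\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\mathbb E(\hat\rho_n-\rho)^2/s_n^2\to1 .
$$

Knowledge of $p$ and $L$ is not needed for this conclusion. The choice $k=\lceil n/\omega_n\rceil$, $m=\lfloor\omega_n\log n\rfloor$, with $\omega_n\to\infty$ and $\omega_n\le\log n$, is admissible for all $p$ and $L$. It gives the rate $n^{1/2}/(\log n)^{2+1/a}$ up to a power of $\omega_n$.

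When $p$ and $L$ are given, the estimator can be made efficient. Let $\mathcal N_n^*(\varepsilon)$ be the set of the $F_{\tilde\rho,\tilde g}$ such that $|\tilde\rho-\rho|\le\varepsilon/\log n$, $\tilde g$ satisfies **(A3)**, and $|\tilde g-g|\le\varepsilon$ on $\mathcal E_L$. Put
$$
\sigma_n=\frac{\gamma\,a\sqrt{1+2a}}{|c|\,\Gamma(1+1/a)\sqrt{np}}\left(\frac{\log n}{2\log L}\right)^{2+1/a}.
$$

**Theorem 4.** *Suppose* **(A1)** *and* **(A3)** *hold. For every small $\varepsilon>0$ and every sequence of estimators $\rho_n^*$ based on the whole sample,*
$$
\liminf_{n\to\infty}\ \sigma_n^{-2}\sup_{F_{\tilde\rho,\tilde g}\in\mathcal N_n^*(\varepsilon)}\mathbb E_{\tilde\rho,\tilde g}(\rho_n^*-\tilde\rho)^2\ge1 .
$$
*For $\hat\rho_n$ with $k=\lfloor np-n^{2/3}\rfloor$ and $m=\lceil\log n/(2\log L)+\log\log n\rceil$, the corresponding upper limit tends to 1 as $\varepsilon\to0$.*

## 3 Examples

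**Example 1.** Suppose $1-F(x)=x^{-1/\gamma}h(x^{\rho/\gamma})$ for large $x$, where $h$ is analytic at 0, $h(0)>0$ and $h'(0)\neq0$. With $y=U(t)^{\rho/\gamma}$,
$$
t^\rho=y\,h(y)^a,\qquad \frac{tU'(t)}{U(t)}=\frac{\gamma}{1+a\,y\,h'(y)/h(y)}.
$$
The first relation has an analytic inverse near 0. Hence **(A1)** and **(A3)** hold for small $p$. This covers the Burr, generalized Pareto, Fréchet, Student, Fisher and inverse gamma distributions.

**Example 2.** For the Burr distribution, $g(v)=\gamma/(1-p^av)$. Any $p\in(0,1)$ is allowed, and **(A3)** holds as soon as $L+1/L<4p^{-a}-2$.

**Example 3.** Take $\tau_i=i$ and write $R_i=R_k(i)$. For $d=3$,
$$
\hat\rho_{n,3}=\frac{R_1-4R_2+3R_3}{R_1-2R_2+R_3},
$$
a ratio estimator of the type studied in [7, 13]. For $d=4$, put $S_q=-R_1+3\cdot2^qR_2-3^{q+1}R_3+4^qR_4$. Then $\hat\rho_{n,4}$ is the smaller root of $2S_0r^2-3S_1r+S_2$.

## 4 Comparison of the rates

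The table gives the exponent of $n$ in the rate of convergence. The last column is up to a power of $\log n$.

| $\rho$ | rate in [7] | $d=3$ | $d=4$ | $d=8$ | $d\asymp\log n$ |
|---|---|---|---|---|---|
| $-1/4$ | $1/8$ | $1/8$ | $1/5$ | $1/3$ | $1/2$ |
| $-1$ | $1/5$ | $1/5$ | $2/7$ | $2/5$ | $1/2$ |
| $-2$ | $2/9$ | $2/9$ | $4/13$ | $12/29$ | $1/2$ |

The kernel estimators simulated in [7] use four distinct kernels, with $\tau\in\{1.25,1.5,1.75,2\}$. By Theorems 1 and 2, the best local minimax rate for functions of these four statistics is the one in the column $d=4$. It is reached by solving a quadratic equation.

These comparisons are asymptotic, and no simulation is reported here. The factor $m^{2+1/a}$ suggests that large values of $d$ will pay off only in large samples, especially when $\rho$ is near 0. The improved rates depend on **(A1)**, which excludes expansions with exponents unrelated to $\rho$. Theorem 2 does not cover data-dependent kernels or thresholds, nor the higher moments of the log-excesses also considered in [7].

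## 5 Proofs

The letter $C$ denotes constants which may change from line to line. They are uniform when $a$ stays in a compact subset of $(0,\infty)$ and $g$ is bounded in $C^2$ and bounded away from 0. We always have $k\le np-n^{2/3}$ for large $n$. Put
$$
\eta=\Big(\frac{k+1}{np}\Big)^a,\qquad b_j=g(\eta u_j^a),
$$
so that $A(n/k)\sim c\eta$. For a kernel $H$, write
$$
\widehat H(z)=\int_0^1H(u)u^zdu,\qquad \|H\|_V=|H(1)|+\int_0^1|H'|.
$$
Plancherel's formula reads
$$
\int_0^1H^2(u)u^{2\sigma+1}du=\frac1{2\pi}\int_{\mathbb R}|\widehat H(\sigma+\mathrm iy)|^2dy. \tag{5}
$$

We have $P_n(r)=R_k[W_r]$, where $W_r(u)$ is the divided difference of $\tau\mapsto u^{\tau-1}q(\tau)$ and $q(\tau)=\prod_{j=0}^m(\tau-jr)$. The Mellin transform of $W_r$ is the divided difference of $q(\tau)/(\tau+z)$. This function is $q(-z)/(\tau+z)$ plus a polynomial of degree $d-2$, whose divided difference vanishes. The divided difference of $1/(\tau+z)$ is $(-1)^{d-1}/\prod_i(z+\tau_i)$. This proves (3), also for repeated nodes. Moreover $W_r(1)=1$, because $q$ is monic of degree $d-1$.

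### 5.1 The log-spacings

By Rényi's representation we may write $X_{n-j+1,n}=U(e^{\xi_j})$ with $\xi_j=\sum_{l=j}^nE_l/l$, where the $E_l$ are independent standard exponential variables. Let $b(x)=g(\min\{1,(pe^x)^{-a}\})$. On the event $\Omega=\{\xi_{k+1}>\log(1/p)\}$,
$$
Y_j=E_j\bar b_j,\qquad\bar b_j=\int_0^1b(\xi_{j+1}+wE_j/j)\,dw,\qquad j\le k. \tag{6}
$$
Hoeffding's inequality gives $\mathbb P(\Omega^c)\le\exp(-2n^{1/3})$. Since $|\hat\rho_n|\le n$, none of our statements is affected if (6) is taken as the definition of $Y_j$, and we do so.

**Lemma 1.** *(i) For every kernel $H$,*
$$
k^{1/2}\Big(R_k[H]-\frac1k\sum_jH(u_j)b_j\Big)=k^{-1/2}\sum_jH(u_j)b_j(E_j-1)+e_n,
$$
*where $(\mathbb Ee_n^2)^{1/2}\le C\eta\,k^{-1}\sum_j|H(u_j)|u_j^{a-1/2}$.*

*(ii) There is a random variable $\Delta_k$, with $\mathbb E\Delta_k^q\le C_qk^{-q/2}$ for all $q\ge2$, such that for all absolutely continuous $H$ simultaneously,*
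$$
\Big|R_k[H]-\int_0^1H(u)g(\eta u^a)du\Big|\le\|H\|_V\,\Delta_k .
$$

**Proof.** Since $g$ is Lipschitz,
$$
|\bar b_j-b_j|\le C\max_{i\in\{j,j+1\}}|e^{-a\xi_i}-(j/n)^a|.
$$
The variable $e^{-\xi_i}$ has the Beta$(i,n+1-i)$ distribution. Thus $ne^{-\xi_i}/j-1$ is $O(j^{-1/2})$ in every $L_q$, for $i\in\{j,j+1\}$. The bound $|y^a-1|\le C(|y-1|+|y-1|^{a\vee1})$ and Hölder's inequality give
$$
\{\mathbb E|Y_j-b_jE_j|^q\}^{1/q}\le C_q\,\eta u_j^aj^{-1/2}. \tag{7}
$$
Minkowski's inequality yields (i).

For (ii), take
$$
\Delta_k=\sup_{0\le u\le1}\Big|\frac1k\sum_{u_j\le u}Y_j-\int_0^ug(\eta w^a)dw\Big|
$$
and integrate by parts. To bound the moments of $\Delta_k$, write $Y_j=(Y_j-b_jE_j)+b_j(E_j-1)+b_j$. Use (7) for the first term and the inequalities of Doob and Rosenthal for the second. The third leaves a Riemann sum error of order $1/k$. ∎

Theorem 2 allows arbitrary Borel functions, so it requires a central limit theorem in total variation. The proof uses the integration by parts method of Malliavin calculus, see for instance [2].

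**Lemma 2.** *Suppose* **(A2)** *holds and $k$ is intermediate. Let the parameters $(a,g)$ depend on $n$, within the range allowed for the constants $C$, with $g(0)\to\gamma$. Put*
$$
\mu(a,g)=\Big(\frac1k\sum_jH_i(u_j)b_j\Big)_{i\le d},\qquad\Sigma=\Big(\int_0^1H_iH_l\Big)_{i,l\le d}.
$$
*Then the law of $\zeta=k^{1/2}(T_n-\mu(a,g))$ converges to $\mathcal N_d(0,\gamma^2\Sigma)$ in total variation.*

**Proof.** Here $\eta\to0$, so $b_j\to\gamma$ uniformly. By **(A2)**, the averages $k^{-1}\sum_jH_i^2(u_j)$ are bounded and $\max_j|H_i(u_j)|=o(k^{1/2})$. Lemma 1(i), the Cauchy–Schwarz inequality and Lindeberg's theorem give weak convergence.

Choose continuous functions $G_1,\dots,G_d$ on $[0,1]$, so close to $H_1,\dots,H_d$ in $L_2$ that $\Lambda=(\int H_iG_l)$ is invertible. Define
$$
D_l=k^{-1/2}\sum_{j\le k}G_l(u_j)E_j\frac{\partial}{\partial E_j},\qquad N_l=k^{-1/2}\sum_{j\le k}G_l(u_j)(E_j-1).
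$$
The event $\Omega$ does not depend on $E_1,\dots,E_k$. Integration by parts therefore gives
$$
\mathbb E[1_\Omega D_lf]=\mathbb E[1_\Omega fN_l]
$$
for bounded $C^1$ functions $f$ of the $E_j$ whose derivatives grow at most polynomially.

We work on $\Omega$, where $|b'(x)|+|b''(x)|\le Ce^{-ax}$ for $x\ge\xi_{k+1}$. Each argument $x$ of $b$ in (6) is $\xi_{k+1}$ plus a non-negative linear combination of $E_1,\dots,E_k$. Hence
$$
|D_lx|\le Ck^{-1/2}(x-\xi_{k+1}),\qquad|D_{l'}D_lx|\le Ck^{-1}(x-\xi_{k+1}).
$$
It follows that
$$
|\bar b_j-g(0)|+k^{1/2}|D_l\bar b_j|+k|D_{l'}D_l\bar b_j|\le Ce^{-a\xi_{k+1}}.
$$
The right-hand side is bounded and tends to 0 in probability. The matrix $J$ with entries
$$
J_{il}=D_l\zeta_i=\frac1k\sum_jH_i(u_j)E_j\{G_l(u_j)\bar b_j+k^{1/2}D_l\bar b_j\}
$$
thus converges to $\gamma\Lambda$ in probability, and $\mathbb E[1_\Omega|D_{l'}J_{il}|]\le Ck^{-1/2}$.

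Let $\chi$ be a smooth function with values in $[0,1]$, compactly supported in the set of invertible matrices and equal to 1 near $\gamma\Lambda$. Put $O_{li}=\chi(J)(J^{-1})_{li}$. For $\phi\in C_c^1(\mathbb R^d)$, the chain rule gives $\chi(J)\partial_i\phi(\zeta)=\sum_lO_{li}D_l\{\phi(\zeta)\}$. Consequently,
$$
\big|\mathbb E[1_\Omega\chi(J)\partial_i\phi(\zeta)]\big|=\Big|\sum_l\mathbb E\big[1_\Omega\phi(\zeta)(O_{li}N_l-D_lO_{li})\big]\Big|\le C\sup|\phi| .
$$
The measures $\mathbb E[1_\Omega\chi(J)1\{\zeta\in\cdot\}]$ therefore have densities of uniformly bounded variation. Such a family is relatively compact in $L_{1,\mathrm{loc}}$, and hence in $L_1$ by tightness. These measures differ from the law of $\zeta$ by $o(1)$ in total variation, so the Gaussian density is their only limit point. ∎

### 5.2 A fixed number of statistics

**Proof of Theorem 1.** Since $\widehat W_r(0)=0$, Lemma 1(ii) gives, for each $r$,
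$$
\frac{P_n(r)}{c\eta}=\widehat W_r(a)+O(\eta+\Delta_k/\eta). \tag{8}
$$
Both sides are polynomials in $r$ of degree at most $m$, so the same estimate holds for their coefficients. The limit has degree $m$ and the simple roots $\rho/j$, $1\le j\le m$. Hence $\hat\rho_{n,d}\to\rho$ in probability, and the mean value theorem gives
$$
c\eta(\hat\rho_{n,d}-\rho)=-\frac{P_n(\rho)}{D}(1+o_{\mathbb P}(1)),\qquad D=\partial_r\widehat W_r(a)\big|_{r=\rho}=\frac{(-1)^{m-1}a^m(m-1)!}{\prod_i(\tau_i+a)} .
$$
By (3), $W_\rho$ is orthogonal to $1,u^a,\dots,u^{ma}$. Taylor's formula yields
$$
\int_0^1W_\rho(u)g(\eta u^a)du=\eta^{m+1}\left\{\frac{a^{m+1}g^{(m+1)}(0)}{\prod_i(\tau_i+(m+1)a)}+o(1)\right\}.
$$
The Riemann sum $k^{-1}\sum_jW_\rho(u_j)b_j$ differs from this integral by $O(1/k)$. By Lemma 1(i) and Lindeberg's theorem, $k^{1/2}P_n(\rho)$ centred at $k^{1/2}$ times the integral converges to $\mathcal N(0,\gamma^2\int W_\rho^2)$. Formula (5) with $\sigma=-1/2$ evaluates the variance, and (i) follows.

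For (ii), repeat the argument along any sequence of distributions in $\mathcal N_n(\varepsilon)$. The corresponding value of $\eta$ changes by a bounded factor, and the functions $\tilde g$ are bounded in $C^{d-1}$. Thus
$$
\hat\rho_{n,d}-\tilde\rho=O_{\mathbb P}(k^{-1/2}\eta^{-1}+\eta^{d-2})=O_{\mathbb P}(1/V_n). \qquad ∎
$$

**Proof of Theorem 2.** (i) The functions $\widehat H_i$ are analytic for $\operatorname{Re}z>-1/2$, and they are linearly independent by Lerch's uniqueness theorem. Gaussian elimination on their Taylor series gives a basis of their span of the form $z^{n_i}(1+O(z))$, with $n_1<\dots<n_d$. We have $n_1=0$ because $\widehat H_i(0)=1$. Up to a non-zero constant factor,
$$
\det M(a)=a^{n_1+\dots+n_d}\big\{\det(j^{n_i})_{2\le i\le d,\ 1\le j\le d-1}+O(a)\big\},\qquad a\to0.
$$
The last determinant is a generalized Vandermonde determinant, and is non-zero. So $\det M$ is analytic in a neighbourhood of $[0,\infty)$ and is not identically zero, which proves the first claim. For power kernels the entries are $\tau_i/(\tau_i+ja)$. This is a Cauchy matrix with rescaled rows, and it is invertible.

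(ii) Let
$$
h=2\kappa/V_n,\qquad\tilde a=a+h,\qquad\tilde\eta=\Big(\frac{k+1}{np}\Big)^{\tilde a},
$$
with $\kappa\le1$. Then $|\tilde\eta/\eta-1|\le Ch\log(1/\eta)\to0$. We first compensate for this change of scale with $Q_1(v)=c(\eta/\tilde\eta-1)v$. Uniformly in $u\in[0,1]$,
$$
(g+Q_1)(\tilde\eta u^{\tilde a})-g(\eta u^{\tilde a})=O(\eta^2h\log(1/\eta)),\qquad g(\eta u^{\tilde a})-g(\eta u^a)=O(\eta h).
$$
Therefore the vector $e=\mu(a,g)-\mu(\tilde a,g+Q_1)$ satisfies $|e|\le C\eta h$. For each $n$ we distinguish two cases.

*Case 1: $\eta^{d-2}<1/V_n$.* Take $\tilde g=g+Q_1$. Since $k\le n\eta^{1/a}$,
$$
k^{1/2}\eta\le n^{1/2}V_n^{-(1+2a)/(2a(d-2))}=V_n .
$$
Hence $k^{1/2}|e|\le C\kappa$.

*Case 2: $\eta^{d-2}\ge1/V_n$.* The matrix $M_k$ with entries $k^{-1}\sum_lH_i(u_l)u_l^{j\tilde a}$ converges to $M(a)$, which is invertible. Let $(y_0,\dots,y_{d-1})=M_k^{-1}e$ and
$$
\tilde g(v)=g(v)+Q_1(v)+\sum_{j=0}^{d-1}y_j(v/\tilde\eta)^j .
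$$
Then $\mu(\tilde a,\tilde g)=\mu(a,g)$ exactly. The added coefficients satisfy
$$
|y_j|\tilde\eta^{-j}\le Ch\eta^{1-j}\le Ch\eta^{2-d}\le C\kappa,
$$
and $y_0\to0$.

In both cases, for small $\kappa$ and large $n$, the distribution $F_{-\tilde a,\tilde g}$ belongs to $\mathcal N_n(\varepsilon)$. Moreover $\tilde g(0)\to\gamma$ and $k^{1/2}|\mu(\tilde a,\tilde g)-\mu(a,g)|\le C\kappa$, where $C$ does not depend on the sequence $k$.

By Lemma 2, the total variation distance between the laws of $T_n$ under $F$ and under $F_{-\tilde a,\tilde g}$ is at most $C\kappa+o(1)$. For small $\kappa$ this is eventually below $1/3$. The events $\{V_n|\psi_n(T_n)+a|<\kappa\}$ and $\{V_n|\psi_n(T_n)+\tilde a|<\kappa\}$ are disjoint. The two error probabilities therefore sum to at least $2/3$. ∎

### 5.3 A growing number of statistics

Let $W_{r,s}$ be the kernel $W_r$ with the nodes (4), and put
$$
W=W_{\rho,a},\qquad w_m=\int_0^1W(u)u^a\log u\,du .
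$$
Let $\mathcal P_m$ be the span of $1,u^a,\dots,u^{ma}$. By (3), $W_{\rho,s}$ is orthogonal to $\mathcal P_m$ for every $s>0$.

**Lemma 3.** *As $m\to\infty$, locally uniformly in $a>0$:*

*(i) $\int_0^1W^2=1/(1+2a)$, $\int_0^1uW^2(u)du\to0$, and*
$$
|w_m|\sim\frac{\Gamma(1+1/a)}{a(1+2a)}\,m^{-2-1/a}.
$$

*(ii) The function $u^a\log u-(1+2a)w_mW(u)$ belongs to $\mathcal P_m$. The $L_2$ distance from $u^{2a}\log u$ to $\mathcal P_m$ is $O(m^{-4-1/a})$.*

*(iii) If $|r-\rho|$ and $|s-a|$ are at most $a/(8m)$, then $W_{r,s}$ and its partial derivatives in $(r,s)$ of order at most two have norms $\|\cdot\|_V\le m^C$.*

**Proof.** Let
$$
B(z)=\prod_{j=0}^m\frac{z-ja}{z+1+ja}.
$$
For $i\in\{1,2\}$, let $W^{(i)}$ be the function with Mellin transform $B(z)/(z+1+ia)$. Then $W^{(1)}=W$. Since $|B|=1$ on $\operatorname{Re}z=-1/2$, formula (5) gives $\int(W^{(i)})^2=1/(1+2ia)$. On the imaginary axis, $|B|\le1$ and $B\to0$ pointwise because $\sum1/j$ diverges. Formula (5) with $\sigma=0$ and dominated convergence give $\int uW^2\to0$.

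By partial fractions, $W^{(i)}$ lies in the span of $\mathcal P_m$ and $u^{ia}\log u$. It is orthogonal to $\mathcal P_m$, and its scalar product with $u^{ia}\log u$ is $B'(ia)/(1+2ia)$. The residual of $u^{ia}\log u$ after projection on $\mathcal P_m$ is therefore $B'(ia)W^{(i)}$. Finally,
$$
|B'(ia)|=\frac{a^m\,i!\,(m-i)!}{\prod_{j=0}^m(1+(i+j)a)}\sim\frac{i!\,\Gamma(i+1/a)}{a}\,m^{-2i-1/a}.
$$
This proves (i) and (ii).

For (iii), let $r$ and $s$ be complex, within $a/(4m)$ of $\rho$ and $a$ respectively. Put $f(x)=W_{r,s}(e^{-x})$, so that $f(0)=1$. The derivative $f'$ is a combination of $xe^{-sx}$ and of the $e^{-jsx}$, $1\le j\le m$. By (3), its Laplace transform is
$$
\frac{z-1}{z+s}\prod_{j=1}^m\frac{z-1+jr}{z+js}-1 .
$$
Let $z=-a/2+\mathrm iy$. Then $|z+js|\ge ja/4$ and $|z-1+jr|\le|z+js|+1+3a/2$. The $j$th factor has modulus at most $1+C/j$, so the transform is bounded by $m^C$. For $|y|\ge m^2$ each factor is $1+O(m/|y|)$, so the transform is $O(m^2/|y|)$.

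Plancherel's formula now gives $\int_0^\infty e^{ax}|f'(x)|^2dx\le m^C$. By the Cauchy–Schwarz inequality, $\|W_{r,s}\|_V\le m^C$. The kernel is holomorphic in $(r,s)$, and Cauchy's integral formula bounds its derivatives. ∎

Part (i) shows that the measure $W^2(u)du$ concentrates at 0. Thus, if $\phi$ is continuous on $[0,1]$,
$$
\int_0^1W^2\phi\to\frac{\phi(0)}{1+2a}, \tag{9}
$$
uniformly over bounded equicontinuous families of functions $\phi$.

We also use three classical facts on polynomials [4, 19]. Under **(A3)**, the $l$th Chebyshev coefficient of $g$ on $[0,1]$ is at most $2L^{-l}\sup_{\mathcal E_L}|g|$ in modulus. A polynomial $Q$ of degree $l$ satisfies Markov's inequality $\sup_{[0,1]}|Q'|\le2l^2\sup_{[0,1]}|Q|$ and Bernstein's inequality $\sup_{\mathcal E_L}|Q|\le L^l\sup_{[0,1]}|Q|$. In particular, the Chebyshev truncation $g_{[l]}$ of degree $l$ satisfies
$$
\sup_{[0,1]}|g^{(i)}-g_{[l]}^{(i)}|\le Cl^{2i}L^{-l},\qquad i=0,1,2. \tag{10}
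$$

**Proof of Theorem 3.** It suffices to argue along a sequence of distributions in $\mathcal C(K)$ for which $a$ and $\gamma$ converge. Put $\delta=\exp(-\sqrt{\log n})$. The assumptions give $m\to\infty$, $L^{-m/2}\le n^{-1/5}$ and $\eta|w_m|\ge(\log n)^{-C}$. Also $m^C\delta=o(\eta|w_m|)$ for every $C$.

*Step 1: the slope.* For a polynomial $Q$ of degree at most $m$, formula (3) gives $\int W_{r,a}(u)Q(u^{-r})du=0$ for all $r$ near $\rho$. Differentiating at $r=\rho$,
$$
\int_0^1\partial_rW_{\rho,a}(u)\,Q(u^a)du=\int_0^1W(u)\,Q'(u^a)\,u^a\log u\,du .
$$
Take $l=\lfloor m/2\rfloor$ and $Q(v)=g_{[l]}(\eta v)$. Then $Q'(v)=\eta g_{[l]}'(0)+vQ_2(v)$, where $Q_2$ has degree at most $l-2$ and $|Q_2|\le C\eta^2$ on $[0,1]$.

The product of $Q_2(u^a)$ with any element of $\mathcal P_l$ is orthogonal to $W$. We may thus subtract from $u^{2a}\log u$ its projection on $\mathcal P_l$. By Lemma 3(ii), the contribution of $Q_2$ is $O(\eta^2m^{-4-1/a})$. Together with (10) and Lemma 3(iii), this gives
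$$
\int_0^1\partial_rW_{\rho,a}(u)\,g(\eta u^a)du=c\eta w_m(1+o(1)). \tag{11}
$$

*Step 2: linearization.* Let $\Omega_n=\{\Delta_{k_0}\vee\Delta_k\le n^{-1/3}\}$. By Lemma 1(ii), $\mathbb P(\Omega_n^c)=O(n^{-q})$ for every $q$, so the complement is negligible for the mean-squared error too. In this step we work on $\Omega_n$, and all bounds are deterministic.

Estimate (8), with $d=3$ and the level $k_0$, gives $|\check\rho_n-\rho|\le\delta$ for large $n$. By Lemma 1(ii), Lemma 3(iii) and (11),
$$
P_n'(r)=c\eta w_m(1+o(1))\qquad\text{uniformly for }|r-\rho|\le3\delta .
$$
Both $W_{\rho,s}$ and $W$ are orthogonal to $\mathcal P_m$, and $\|W_{\rho,s}-W\|_V\le m^C\delta$. Lemma 1(ii) and (10) therefore give
$$
|P_n(\rho)-R_k[W]|\le m^C\delta(\Delta_k+L^{-m}),\qquad|R_k[W]|\le m^C(\Delta_k+L^{-m}).
$$
In particular $P_n(\rho)=o(\delta\eta|w_m|)$. So $P_n$ has exactly one root in $[\rho-3\delta,\rho+3\delta]$, and this root is $\rho+o(\delta)$. Any other real root is at distance at least $2\delta$ from $\check\rho_n$. The root just found is thus $\hat\rho_n$, and
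$$
\hat\rho_n-\rho=-\frac{1+o(1)}{c\eta w_m}\Big\{R_k[W]+O\big(m^C\delta(\Delta_k+L^{-m})\big)\Big\}. \tag{12}
$$
The $O$ term is $o(k^{-1/2})$ in quadratic mean.

*Step 3: the leading term.* Apply Lemma 1(i) to $W$. By orthogonality and (10), the centring term is
$$
\frac1k\sum_jW(u_j)b_j=O(L^{-m}+m^C/k)=o(k^{-1/2}).
$$
For the remainder, split the sum at $u_j=\theta$ and apply the Cauchy–Schwarz inequality:
$$
\frac1k\sum_j|W(u_j)|u_j^{a-1/2}\le C\theta^a+C_\theta\Big(\int_0^1uW^2(u)du+m^C/k\Big)^{1/2}.
$$
Letting $n\to\infty$ and then $\theta\to0$ shows that $\mathbb Ee_n^2\to0$.

By (9), the sum $k^{-1/2}\sum_jW(u_j)b_j(E_j-1)$ has variance $\gamma^2/(1+2a)+o(1)$. It is asymptotically Gaussian because $\sup|W|\le m^C=o(k^{1/2})$. Its square is then uniformly integrable. Since
$$
s_n\sim\frac{\gamma}{\sqrt{1+2a}\;k^{1/2}\,|c\eta w_m|}
$$
by Lemma 3(i), both conclusions follow from (12). ∎

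**Proof of Theorem 4.** The upper bound follows from Theorem 3. Indeed, with the stated $k$ and $m$, we have $s_n/\sigma_n=1+O(\varepsilon)+o(1)$ uniformly over $\mathcal N_n^*(\varepsilon)$.

For the lower bound, fix $\theta\in(0,1)$ and put
$$
m=\Big\lfloor\frac{\theta\log n}{2\log L}\Big\rfloor,\qquad l=\lfloor\sqrt m\rfloor,\qquad h_n=n^{-1/2+(1-\theta)/4}.
$$
By Lemma 3(ii) and (iii), there is a polynomial $Q$ of degree at most $m$ such that
$$
u^a\log u-Q(u^a)=(1+2a)w_mW(u),\qquad\sup_{[0,1]}|Q|\le m^C .
$$
For $|h|\le h_n$, consider the parameters $\rho-h$ and $g_h=g-hQg_{[l]}'$. Bernstein's inequality gives
$$
\sup_{\mathcal E_L}|g_h-g|\le h_nm^CL^{m+l}\to0 .
$$
All the distributions $F_{\rho-h,g_h}$ thus belong to $\mathcal N_n^*(\varepsilon)$ for large $n$.

We compute their Fisher information $I(h)$. Dots denote derivatives in $h$. With probability $1-p$, an observation is at most $U(1/p)$ and has a law which does not depend on $h$. With probability $p$, it has the form $U(1/p)\exp\Phi_h(E)$, where $E$ is standard exponential and
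$$
\Phi_h(x)=\int_0^xb_h(y)dy,\qquad b_h(x)=g_h(e^{-(a+h)x}).
$$
The variable $\Phi_h(E)$ has support $[0,\infty)$, and its density at $\Phi_h(x)$ is $e^{-x}/b_h(x)$. Its score at that point is $\phi(x)-\phi'(x)$, where $\phi=\dot\Phi_h/b_h$.

Since $\phi(0)=0$, integration by parts gives $\mathbb E\phi(E)=\mathbb E\phi'(E)$ and $\mathbb E\phi^2(E)=2\mathbb E(\phi\phi')(E)$. So the score is centred, and
$$
I(h)=p\int_0^\infty\phi'(x)^2e^{-x}dx=p\int_0^\infty\Big(\frac{\dot b_h}{b_h}-\frac{\dot\Phi_hb_h'}{b_h^2}\Big)^2e^{-x}dx .
$$
This is the hazard rate form of the information, see [9].

With $u=e^{-x}$,
$$
\dot b_0(x)=(1+2a)w_mW(u)g'(u^a)+Q(u^a)(g'-g_{[l]}')(u^a).
$$
The last term is $o(w_m)$ by (10). Markov's inequality shows that $|\ddot b_h|\le m^C$. Hence, uniformly in $x$ and $|h|\le h_n$,
$$
\dot b_h(x)=(1+2a)w_m\{W(u)g'(u^a)+o(1)\}.
$$
Also $b_h\to b_0$ uniformly and $|b_h'(x)|\le Ce^{-ax/2}$. Hardy's inequality and (9) give
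$$
\int_0^\infty(\dot\Phi_hb_h')^2e^{-x}dx\le C\int_0^\infty\dot b_h^2\,e^{-(1+a)x}dx=o(w_m^2).
$$
Applying (9) once more, we obtain, uniformly in $h$,
$$
I(h)\sim p(1+2a)w_m^2c^2/\gamma^2,\qquad\text{that is,}\qquad\frac1{nI(h)}\sim\theta^{4+2/a}\sigma_n^2 .
$$

The density of an observation is continuously differentiable in $h$, so the van Trees inequality [12] applies. With the prior density $h_n^{-1}\cos^2(\pi h/(2h_n))$ on $[-h_n,h_n]$, it bounds the Bayes quadratic risk of any estimator of $h$ from below by
$$
\frac1{n\sup_hI(h)+\pi^2/h_n^2}.
$$
Since $nI(h)h_n^2\to\infty$, the lower limit in the theorem is at least $\theta^{4+2/a}$. Letting $\theta\to1$ completes the proof. ∎
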